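\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\begin{frontmatter}

\title{Networked pointing system: A short proof of static-target
localization and almost global pointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the target-pointing consensus strategy of Li et al.\ (2025).
The agents and the target are stationary in the plane. Two communicating
agents, not collinear with the target, measure its bearing, and every other
agent is reachable from them in a fixed directed graph. We derive the
exponential convergence of all position estimates from one scalar identity
for an eigenvector. The proof needs no characteristic polynomial, virtual
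node, Laplacian theorem or cascade argument. We also show directly that, for
any initial estimates, each agent not located at the target turns toward it
from every initial heading except exactly one. The original pointing theorem
omits this exception and is false without it.
\end{abstract}

\begin{keyword}
Networked control, bearing-only localization, pointing consensus, maximum
principle.
\end{keyword}

\end{frontmatter}

\section{INTRODUCTION}

Telescope arrays and optical terminals must aim several devices at one
object, often when only a few of them can see it. For this task,
\cite{li2025} combined a bearing-only estimator with a pointing controller.
Their Theorem~1 states that all estimates converge exponentially, and their
Theorem~2 states that all headings turn toward the target.

Their proof of Theorem~1 goes through the network layer by layer. The
Hurwitz criterion is applied to a quartic characteristic polynomial for the
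two sensing agents, which are then merged into a virtual node. A spectral
result of \cite{ren2005} is invoked for the remaining agents, and
input-to-state stability (ISS) joins the layers. Other known tools can
replace the first step. One is a weighted quadratic Lyapunov function, as
used for distributed observers on strongly connected graphs
(\cite{han2019}). Another is the analysis by \cite{shi2017} of the
``consensus + projection'' flow, of which the estimator is an instance.
However, the connectivity hypotheses of these works hold only for the sensing
pair, which receives nothing from the other agents. The spectral result and
the cascade step therefore remain.

For Theorem~2, \cite{li2025} refer to \cite{trinh2020}, whose pointing
guarantee is almost global. A closely related controller is analyzed in
\cite{trinh2018} through the almost global ISS theory of \cite{angeli2004}
and \cite{angeli2011}.

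This paper proves both results directly, for the same stationary planar
model and under the same non-collinearity and reachability assumptions. Its
contributions are as follows:
\begin{itemize}
\item We prove the localization theorem in full by one maximum argument,
which treats sensing and non-sensing agents together.
\item We prove the pointing theorem, in its correct and sharp form, without
ISS theory. Given the initial estimates, an agent not located at the target
fails from exactly one initial heading. Its pointing error decays
exponentially from all the others.
\item We give a closed-form example in which the exceptional heading is not
the one opposite to the target.
\end{itemize}

The underlying ideas are known. Propagating a largest component along a
graph is the classical argument for diagonally dominant matrices
(\cite{taussky1949}); see \cite{feingold1962} for block matrices and
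\cite{shivakumar1974} for reducible ones. Our identity (\ref{key}) is an
eigenvector counterpart of the bound on the Dini derivative of the largest
error in \cite{shi2017}. An estimate like (\ref{xdot}) appears in Lemma~3.2
of \cite{trinh2018}. The distance identity (\ref{dist}), and its use to count
trajectories that approach an antipode, come from the Kuramoto and Lohe sphere
models; see, e.g., \cite{ha2020}. None of these results is assumed below.

\section{PROBLEM FORMULATION}

Agents $i\in\mathcal{I}=\{1,\ldots,n\}$ occupy fixed points
$\bs p_i\in\mathbb{R}^2$, and the target occupies a fixed point $\bs q_0$.
Each agent knows its own position and steers a unit heading vector
$\bs h_i$. When $\bs p_i\ne\bs q_0$, the bearing of the target from agent $i$
is
\begin{equation}
\bs z_i=\frac{\bs q_0-\bs p_i}{\|\bs q_0-\bs p_i\|}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm of a real or complex vector, and
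$\bs v^*$ will denote the conjugate transpose of $\bs v$. For a real unit
vector $\bs u$, the matrix $\bs M_{u}=\bs I_2-\bs u\bs u^T$ is the orthogonal
projection whose kernel is spanned by $\bs u$.

Agents 1 and 2 are the \emph{sensing agents} (SAs), which measure $\bs z_1$
and $\bs z_2$. The others are \emph{non-sensing agents} (NSAs).
Communication is described by constant weights $a_{ij}\ge0$, with an edge
from $j$ to $i$ when $a_{ij}>0$. In the notation of \cite{li2025}:
\begin{itemize}
\item \textbf{SA layer}: $a_{12}=k_{12}>0$ and $a_{21}=k_{21}>0$.
\item \textbf{NSA layer}: for $i\ge3$, $a_{ij}=\beta_{ij}$ if $j\le2$, and
$a_{ij}=\alpha_{ij}$ if $j\ge3$.
\end{itemize}
All other weights are zero. No symmetry is required.

\begin{assumption}\label{as_geometry}
The points $\bs p_1$, $\bs p_2$ and $\bs q_0$ do not lie on one line, that
is, $\det[\bs z_1,\bs z_2]\ne0$.
\end{assumption}

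\begin{problem}
For the strategy below, determine the initial states from which the agents
locate $\bs q_0$ and achieve $\bs h_i(t)\to\bs z_i$.
\end{problem}

\section{MAIN RESULTS}

\subsection{Bearing-only Estimator and Pointing Controller}

Put $\bs P_i=\bs M_{z_i}$ for an SA and $\bs P_i=\bs 0$ for an NSA, so that
every $\bs P_i$ is an orthogonal projection. Let $\hat{\bs q}_i$ be the
estimate of $\bs q_0$ held by agent $i$. The strategy of \cite{li2025} then
reads, for all $i\in\mathcal{I}$,
\begin{align}
\dot{\hat{\bs q}}_i&=\sum_{j}a_{ij}(\hat{\bs q}_j-\hat{\bs q}_i)
-\bs P_i(\hat{\bs q}_i-\bs p_i),\label{estimator}\\
\dot{\bs h}_i&=\bs M_{h_i}(\hat{\bs q}_i-\bs p_i).\label{controller}
\end{align}

\subsection{Localizability and Stability Analysis}

We use two textbook facts. First, $\dot{\bs y}=\bs H\bs y$ is exponentially
stable if every eigenvalue of the constant matrix $\bs H$ has negative real
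part. Second, a smooth time-dependent vector field on the circle has a
unique solution through each point at each time. This solution extends
forward and backward over the whole time interval and depends continuously
on the point.

Since $\bs P_i(\bs q_0-\bs p_i)=\bs 0$, the errors
$\tilde{\bs q}_i=\bs q_0-\hat{\bs q}_i$ satisfy
\begin{equation}\label{error}
\dot{\tilde{\bs q}}_i=\sum_j a_{ij}(\tilde{\bs q}_j-\tilde{\bs q}_i)
-\bs P_i\tilde{\bs q}_i .
\end{equation}
We write these $n$ equations together as
$\dot{\tilde{\bs q}}=\bs H\tilde{\bs q}$. The next condition is Assumption~2
of \cite{li2025}, stated without the virtual node.

\begin{assumption}\label{as_graph}
Every NSA is the end of a directed path that starts at an SA.
\end{assumption}

\begin{theorem}\label{th_location}
Let Assumptions \ref{as_geometry}--\ref{as_graph} hold. There are $C,\mu>0$
such that every solution of (\ref{estimator}) satisfies
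$\|\tilde{\bs q}(t)\|\le Ce^{-\mu t}\|\tilde{\bs q}(0)\|$ for all $t\ge0$.
\end{theorem}

\emph{Proof}:
Suppose that $\bs H$ has an eigenvalue $\lambda$ with $\re\lambda\ge0$. Take
an eigenvector with blocks $\bs v_1,\ldots,\bs v_n\in\mathbb{C}^2$, scaled so
that $\max_j\|\bs v_j\|=1$. For any $i$ with $\|\bs v_i\|=1$, multiply the
$i$th block of $\bs H\bs v=\lambda\bs v$ by $\bs v_i^*$ and take real parts:
\begin{equation}\label{key}
\re\lambda+\|\bs P_i\bs v_i\|^2
+\sum_j a_{ij}\bigl(1-\re\bs v_i^*\bs v_j\bigr)=0 .
\end{equation}
Since $\|\bs v_j\|\le1$, we have
$1-\re\bs v_i^*\bs v_j\ge\frac12\|\bs v_i-\bs v_j\|^2$. Thus all terms of
(\ref{key}) are nonnegative, and so all vanish:
\[
\bs P_i\bs v_i=\bs 0,\qquad \bs v_j=\bs v_i\ \text{ whenever }a_{ij}>0 .
\]
Each such $\bs v_j$ again has norm one, so the same conclusions hold at $j$.
By Assumption~\ref{as_graph}, following edges backward from $i$ leads to an
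SA, and one more edge leads to the other SA. Hence
$\bs P_1\bs v_i=\bs P_2\bs v_i=\bs 0$. The nonzero vector $\bs v_i$ is then a
multiple of both $\bs z_1$ and $\bs z_2$, contrary to
Assumption~\ref{as_geometry}. Therefore every eigenvalue of $\bs H$ has
negative real part. \hfill$\square$

\bigskip
We turn to the headings. Theorem~2 of \cite{li2025} places no restriction on
their initial values. Some restriction is necessary, because the state
$\hat{\bs q}_i=\bs q_0$, $\bs h_i=-\bs z_i$ $(i\in\mathcal{I})$ is an
equilibrium of (\ref{estimator})--(\ref{controller}). The following theorem
excludes only the initial states from which pointing actually fails.

\begin{theorem}\label{th_control}
Let Assumptions \ref{as_geometry}--\ref{as_graph} hold. Fix any initial
estimates and any agent $i$ with $\bs p_i\ne\bs q_0$. Under
(\ref{estimator})--(\ref{controller}), exactly one initial heading
$\bs h_i(0)$ gives $\bs h_i(t)\to-\bs z_i$. From every other initial heading,
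$\bs h_i(t)\to\bs z_i$ exponentially.
\end{theorem}

\emph{Proof}:
Write $\bs h=\bs h_i$, $\bs z=\bs z_i$, $\rho=\|\bs q_0-\bs p_i\|>0$ and
$\bs c=\hat{\bs q}_i-\bs p_i=\rho\bs z-\tilde{\bs q}_i$. The signal $\bs c$
does not depend on the headings, and (\ref{controller}) is the equation
\begin{equation}\label{heading}
\dot{\bs h}=\bs c-(\bs c^T\bs h)\bs h
\end{equation}
on the unit circle. By Theorem~\ref{th_location}, $\bs c\to\rho\bs z$, and
$E(t)=\int_t^\infty\|\tilde{\bs q}_i(s)\|\,ds$ is finite and tends to zero.

\emph{1) Every solution tends to $\bs z$ or $-\bs z$.}
The function $x=\bs z^T\bs h\in[-1,1]$ satisfies
\begin{equation}\label{xdot}
\dot x=\bs z^T\bs M_h(\rho\bs z-\tilde{\bs q}_i)
\ge\rho(1-x^2)-\|\tilde{\bs q}_i\| .
\end{equation}
So the bounded function $W=x-E$ has $\dot W\ge\rho(1-x^2)\ge0$. Hence $W$
converges, and so does $x$. The limit of $x$ is $\pm1$, since otherwise $W$
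would be unbounded.

\emph{2) At most one solution tends to $-\bs z$.}
For two solutions $\bs h,\bs g$ of (\ref{heading}), the function
$D=1-\bs h^T\bs g=\frac12\|\bs h-\bs g\|^2$ satisfies
\begin{equation}\label{dist}
\dot D=-\bs c^T(\bs h+\bs g)\,D .
\end{equation}
If both tend to $-\bs z$, then $-\bs c^T(\bs h+\bs g)\to2\rho>0$. Thus
$D\ge0$ is eventually nondecreasing, while $D\to0$. This forces $D=0$ for
large $t$, and $\bs h\equiv\bs g$ by uniqueness.

Steps 1 and 2 already give asymptotic pointing from all but at most one
initial heading. The last two steps add sharpness and the rate.

\emph{3) Some solution tends to $-\bs z$.}
For $m=1,2,\ldots$, let $K_m$ be the compact set of initial headings for
which $W(m)\le-1$. It is nonempty, as we may solve (\ref{heading}) backward
from $\bs h(m)=-\bs z$. Also $K_{m+1}\subseteq K_m$, as $W$ is nondecreasing.
Some initial heading therefore lies in every $K_m$, and for it
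$\lim x=\lim W\le-1$.

\emph{4) Convergence to $\bs z$ is exponential.}
If $\bs h\to\bs z$, then $x\ge0$ for large $t$. For such $t$, (\ref{xdot})
shows that $y=1-x=\frac12\|\bs h-\bs z\|^2$ obeys
$\dot y\le-\rho y+\|\tilde{\bs q}_i\|$. Take $0<\nu<\min\{\rho,\mu\}$. The
derivative of $e^{\nu t}y$ is then at most the integrable function
$e^{\nu t}\|\tilde{\bs q}_i\|$, so $y=O(e^{-\nu t})$. \hfill$\square$

\bigskip
\emph{Remark}:
Neither proof depends on the plane or on the layers. Both apply in
$\mathbb{R}^d$, $d\ge2$, with any number of SAs and any constant weights
$a_{ij}\ge0$, provided that each agent is reachable from two SAs with
nonparallel bearings. (An SA counts as reachable from itself.) One follows
edges backward to those two SAs and replaces the circle by the unit sphere.
This condition is the analogue of the $\mathcal{D}$-connectivity introduced
by \cite{liu2017} for a discrete-time linear equation solver.

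\section{EXAMPLE AND CONCLUSIONS}

Requiring $\bs h_i(0)\ne-\bs z_i$ is not enough to guarantee pointing, as an
exact solution shows. Put the target at the origin and agents $1,\ldots,4$ at
$[1,0]^T$, $[0,1]^T$, $[0,-1]^T$ and $[-1,0]^T$. Let the nonzero weights be
$a_{12}=a_{21}=a_{43}=1$ and $a_{31}=2$. Both assumptions hold, and
(\ref{estimator}) is solved by $\hat{\bs q}_1=\hat{\bs q}_2=\bs 0$ and
\[
\hat{\bs q}_3=[2e^{-2t},\,0]^T,\qquad
\hat{\bs q}_4=[-2e^{-2t},\,-4e^{-t}]^T .
\]
Set $\bs h_4=[-\tanh t,\ \sech t]^T$ and $\bs w=[\sech t,\ \tanh t]^T$. Then
$\bs M_{h_4}=\bs w\bs w^T$, $\dot{\bs h}_4=-(\sech t)\bs w$, and
\begin{align*}
\bs w^T(\hat{\bs q}_4-\bs p_4)
&=(1-2e^{-2t}-4e^{-t}\sinh t)\sech t\\
&=-\sech t .
\end{align*}
So $\bs h_4$ solves (\ref{controller}). It starts perpendicular to
$\bs z_4=[1,0]^T$ and tends to $-\bs z_4$, although every estimate converges
to the target.

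In conclusion, under Assumptions \ref{as_geometry}--\ref{as_graph},
exponential localization of the stationary target by the whole network
follows from the single identity (\ref{key}). The scalar relations
(\ref{xdot}) and (\ref{dist}) then give pointing for each agent not located
at the target, with exactly one exceptional initial heading for each choice
of initial estimates.

\end{document}
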